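\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{assumption}{ASSUMPTION}[section]
\newtheorem{lemma}{LEMMA}[section]
\newcommand{\E}{\operatorname{\mathsf E}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\Cov}{\operatorname{\mathsf{Cov}}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\N}{\mathrm N}
\newcommand{\one}{\mathbf 1}
\newcommand{\thr}{\mathsf T}
\newcommand{\cC}{\mathcal C}
\newcommand{\pf}[1]{\par\addvspace{3ex}\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\square$\par}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Minimax Rates for Large Sparse Covariance Matrices under Generalized $m$-Dependence: Local Covers and the Exponent $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
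For a $J\times J$ covariance matrix with $s$ nonzero entries per row, estimated from $T$ dependent observations, Song (2011) bounds the squared error of thresholding by the i.i.d.\ rate times the fractional cover number $\chi$ of the sample. We determine how far this factor can be lowered, in the worst case over dependency graphs with cover number at most $\chi$ whose neighborhoods have size at most $D$ and cover number at most $m$. We assume that each observation is Gaussian (their joint law need not be), that $J\ge T^2$ and $s\ge2\log T$, that lags of order $D^3$ are allowed, and that $T$ exceeds a fixed polynomial in $s$, $\log J$ and the largest lag. The normalized Frobenius minimax risk is, up to constants,
\[
\frac sT\Big\{m\log J+\chi\log\Big(1+\frac{\sqrt{mD/s}}{\chi}\Big)\Big\},
\]
and hard thresholding attains it. The squared operator norm risk is, up to logarithmic factors, $s^2T^{-1}[m+\min\{\kappa,(\kappa mD/s^2)^{1/3}\}]$ with $\kappa=\min(\chi,\sqrt{mD})$. Here every deterministic threshold can be polynomially suboptimal, and we give a procedure that attains the rate. For triangle-free graphs and $\chi\ge\sqrt D$, dependence thus costs $1+\sqrt{D/s}$ in one norm and $1+\sqrt D/s^{2/3}$ in the other, up to logarithms.

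\medskip
\noindent{\it Keywords}: Time Series, Covariance Estimation, Minimax Lower Bound, Dependency Graph, Fractional Cover, Thresholding

\noindent{\it JEL classification}: C13, C14, C32
\end{abstract}

\section{Introduction}
\subsection{Large Covariance Matrices and Time Dependence}
Large panels of economic and financial series have many variables and observations that depend on each other over time. Sparsity deals with the first difficulty. If the covariance matrix has $s$ nonzero entries per row and the data are i.i.d., hard thresholding has squared error of order $s^2\log J/T$ in the operator norm and $s\log J/T$ in the normalized Frobenius norm (Bickel and Levina, 2008). Both rates are minimax (Cai and Zhou, 2012).

For the second difficulty, Song (2011, Theorem 3.1) uses the fractional covers of Janson (2004). If the sample can be fractionally covered by independent subsamples of total weight $\chi$, and products of coordinates are bounded, the two rates become
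\begin{equation}\label{song}
\frac{s^2\chi\log J}{T}\qquad\text{and}\qquad\frac{s\,\chi\log J}{T}.
\end{equation}
Repeating each of $T/\chi$ independent observations $\chi$ times shows that no better bound can be written in terms of $\chi$ alone. But that example consists of large groups of mutually dependent observations. The cover number can also be large when there is no such group, even of size three. Is \eqref{song} still the right price in that case, and if not, what is? This is the question we answer.

The answer is not given by an effective sample size that depends on the graph alone. A single entry of the sample covariance matrix can have a large long-run variance, but the entries cannot all have one together, because $J^2$ products are formed from only $J$ variables. As a result, the cost of dependence falls as $s$ grows, at different speeds in the two norms.

\subsection{Relation with Earlier Work}
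Chen, Xu and Wu (2013) study thresholding under functional dependence measures. Shu and Nan (2019) allow slowly decaying correlations, and deduce minimax optimality from the i.i.d.\ lower bound when dependence costs only a constant. Zhang and Gao (2026) extend the entrywise thresholds of Cai and Liu (2011) by estimating long-run variances, and recover the i.i.d.\ rate when these are bounded. We are concerned with a cost that grows. We know of no earlier result that identifies it for the classes studied here.

Several tools are borrowed. Gaussian decoupling for masked covariance matrices is used by Levina and Vershynin (2012), and matrix moment inequalities by Chen, Gittens and Tropp (2012). Correlation matrices supported on a graph are the orthonormal representations of Lov\'asz (1979). For triangle-free graphs, the extremal variance of a scalar sum goes back to Konyagin (1981) and Alon (1994), and our examples start from Alon's graphs. Moment matching priors come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The confounding of a sparse vector with a common shift is studied by Cai and Jin (2010) and Kotekal and Gao (2023). Passing from row sums to the operator norm is a device of Cai and Zhou (2012).

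The contribution has three parts. \textit{First}, we prove that the entries with large long-run variance form a sparse pattern. \textit{Second}, we construct series for which this bound is attained and the errors within a row also move together, and derive minimax lower bounds from them. \textit{Third}, we give estimators that match these bounds, up to constants in the Frobenius norm and up to logarithms in the operator norm. The minimax results concern Gaussian marginals and exact sparsity, hold under Assumption \ref{ass}, and are worst case over a class of graphs.

Section \ref{model} defines the model and Section \ref{results} states the results. Section \ref{proc} describes the procedure for the operator norm, and Section \ref{appl} specializes to triangle-free dependence. Section \ref{disc} discusses what remains open. The proofs are in the appendix.

\section{Covariance Estimation under a Dependency Graph}\label{model}
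We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $A\circ B$ for the entrywise product. A set of index pairs is identified with its $0$--$1$ matrix. For a random variable, $\|\cdot\|_r$ is the $L^r$ norm. The letters $c,C,C_1,\ldots$ denote positive absolute constants, and $L=\log J$.

We observe $X_1,\ldots,X_T\in\mathbb R^J$. A graph $G$ on $\{1,\ldots,T\}$ is a \textit{dependency graph} if $(X_t)_{t\in A}$ and $(X_t)_{t\in B}$ are independent whenever $A$ and $B$ are disjoint and no edge joins them. Let $N[t]$ consist of $t$ and its neighbors. The \textit{fractional cover number} $\mathcal X^*(A)$ of a set of times $A$ is the least value of $\sum_I\omega_I$ over weights $\omega_I\ge0$ on the edgeless subsets $I\subseteq A$ such that $\sum_{I\ni t}\omega_I=1$ for all $t\in A$.

For integers $2\le m\le\chi\le D$, $b$ and $s$, let $\mathcal P$ be the class of laws such that:
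\begin{itemize}
\item $X_t\sim\N(0,\Sigma)$ for every $t$, where $\Sigma=[\sigma_{ij}]$ has $\|\Sigma\|\le2$ and at most $s$ nonzero entries in each row;
\item there is a dependency graph whose edges join times at most $b$ apart, and for which
\[
\mathcal X^*(\{1,\ldots,T\})\le\chi,\qquad \mathcal X^*(N[t])\le m,\qquad |N[t]|\le D\quad\text{for all }t .
\]
\end{itemize}
The series need not be jointly Gaussian, and only its marginal law is required to be time invariant. The sparsity condition is the case $q=0$, $c_0(J)=s$ of Song (2011). We use Gaussian marginals in place of the boundedness condition there, and we place the dependence condition on the vectors $X_t$ and not on each product series separately. We call $m$ the \textit{local cover number}. When all lags up to some order are edges, $m$, $\chi$ and $D$ are comparable. For a triangle-free graph one can take $m=2$, however large $\chi$ is.

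\begin{assumption}\label{ass}
For a sufficiently large absolute constant $C_0$:
\begin{itemize}
\item[A1] $b\ge C_0D^3$ and $T\ge C_0(bsL)^6$;
\item[A2] $J\ge T^2$ and $s\ge2\log T$.
\end{itemize}
\end{assumption}
This allows $s$, $D$ and $\log J$ all to grow as powers of $T$. The lower bound on $b$ leaves room for our examples. The minimax risks are
\[
\mathcal R_F=\inf_{\tilde\Sigma}\sup_{\mathcal P}J^{-1}\E\|\tilde\Sigma-\Sigma\|_F^2,\qquad
\mathcal R_O=\inf_{\tilde\Sigma}\sup_{\mathcal P}\E\|\tilde\Sigma-\Sigma\|^2 .
\]
They will be expressed through
\[
k=\sqrt{mD},\quad \kappa=\min(\chi,k),\quad
\lambda_F=\chi\log\Big(1+\frac{k}{\chi\sqrt s}\Big),\quad
\lambda_O=\min\Big\{\kappa,\Big(\frac{\kappa k^2}{s^2}\Big)^{1/3}\Big\}.
\]
For a nonempty set of times $U$, put
\[
S_U=|U|^{-1}\sum_{t\in U}X_tX_t^\top,\qquad v_{ij}(U)=|U|\Var(S_{U,ij}).
\]
Thus $v_{ij}(U)$ is the long-run variance of entry $(i,j)$ over $U$. The sample covariance matrix is $\hat\Sigma=S_{\{1,\ldots,T\}}$, and $\thr_\tau(\hat\Sigma)$ is obtained by setting to zero its entries of absolute value below $\tau$.

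\section{Minimax Properties}\label{results}
\subsection{Interplay Between Sparsity and the Cost of Dependence}
The following lemma does not use Assumption \ref{ass} or the sparsity of $\Sigma$.

\begin{lemma}[Few entries can be noisy]\label{budget}
For every law in $\mathcal P$ and every $U$:
\begin{itemize}
\item[(a)] $|U|\Var\langle B,S_U\rangle\le8\kappa\|B\|_F^2$ for every matrix $B$.
\item[(b)] If $V$ is a set of $n$ variables and $F\subseteq V\times V$ has at most $K$ elements in each row, then $\sum_{(i,j)\in F}v_{ij}(U)\le Cn(mK+k\sqrt K)$.
\item[(c)] If $v$ is a convex combination of matrices $v(U)$ and $\lambda\ge C_1m$, then every symmetric subset of $\{(i,j):v_{ij}>\lambda\}$ equals $M\cup M^\top$ for a set $M$ with at most $C_1k^2/\lambda^2$ elements in each row.
\end{itemize}
\end{lemma}
So at most $CJD/m$ of the $J^2$ entries have long-run variance above $C_1m$. The factor $\log J$ pays for a search over all entries, and it should therefore multiply only the local cover number.

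\begin{theorem}[Frobenius norm]\label{frob}
Under Assumption \ref{ass},
\[
c\,\frac{s(m\log J+\lambda_F)}{T}\le\mathcal R_F\le C\,\frac{s(m\log J+\lambda_F)}{T}.
\]
The upper bound is attained by $\thr_\tau(\hat\Sigma)$ with $\tau^2=C_2(m\log J+\lambda_F)/T$.
\end{theorem}
In this norm hard thresholding is optimal once its threshold is lowered. The global cover number enters only through $\lambda_F$, which never exceeds $\sqrt{mD/s}$.

\begin{theorem}[Operator norm]\label{op}
Under Assumption \ref{ass},
\[
c\,\frac{s^2}{T}\Big(m\log J+\frac{\lambda_O}{\log^2T}\Big)\le\mathcal R_O\le C\,\frac{s^2}{T}\big(m\log J+\lambda_O\log^3J\big).
\]
The upper bound is attained by the procedure of Section \ref{proc}.
\end{theorem}
The form of $\lambda_O$ has a short explanation. The entries with long-run variance near $\lambda$ number about $K=k^2/\lambda^2$ per row. Thresholding them may cost $s^2\lambda/T$. Keeping them may cost $\kappa K/T$, because their errors can line up within a row. The two costs are equal at $\lambda=(\kappa k^2/s^2)^{1/3}$, and the lower bound shows that no estimator escapes both.

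In both theorems the estimators use $m,\chi,D,b,s$ but not the graph. The lower bounds hold even if the graph is revealed.

\subsection{Limits of Threshold Selection}
\begin{theorem}[No fixed threshold suffices]\label{nothr}
Under Assumption \ref{ass}, for every deterministic $\tau\ge0$,
\[
\sup_{\mathcal P}\E\|\thr_\tau(\hat\Sigma)-\Sigma\|^2\ge c\,\frac{s^2\kappa}{T\log T}.
\]
\end{theorem}
When $\chi\ge k$ and $s\le(D/m)^{3/4}$, this exceeds the minimax risk by the factor $s^{2/3}$, up to logarithms.

\section{The Screen - Peel - Estimate Procedure}\label{proc}
Lemma \ref{budget}(c) bounds the rows of $M$ but not its columns, so leaving all noisy entries unthresholded could give a very large error. The procedure selects a part of $M$ with short columns that contains most of the signal missed by thresholding.

Cut the time axis into consecutive \textit{blocks} of length $b$, the last possibly shorter. Blocks whose indices have the same parity are independent. Let $n=\lfloor T/(12b)\rfloor$ and arrange the first $6n$ odd blocks in pairs. A fair coin sends one block of each pair to a pilot sample $U_0$. The other $3n$ blocks are divided into $U_1,U_2,U_3$, with $n$ blocks each. The constants $C_3,C_4,C_5$ below are sufficiently large.

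\subsection{Screen}
\begin{itemize}
\item[1.1] Let $\hat v_{ij}$ be $1$ plus $b$ times the empirical variance of $S_{B,ij}$ over the blocks $B$ of $U_0$.
\item[1.2] Put $\tau_{ij}^2=C_3\hat v_{ij}L/T$. Form $\Sigma^0$ by hard thresholding entry $(i,j)$ of $S_{U_1}$ at $2\tau_{ij}$.
\item[1.3] Put $\lambda_a=2^aC_4(m+\lambda_O)$ for $a\ge0$. Let $E_0=\{\hat v_{ij}\le\lambda_0\}$ and $E_a=\{\lambda_{a-1}<\hat v_{ij}\le\lambda_a\}$ for $a\ge1$. For $a\ge1$, write $E_a=M_a\cup M_a^\top$ by repeatedly choosing the variable with the shortest remaining row, putting that row in $M_a$, and deleting the variable.
\end{itemize}

\subsection{Peel}
There are $\lceil\log_2J\rceil+1$ rounds, and each receives its own $\lceil20L\rceil$ pairs of folds. The folds are disjoint unions of blocks of $U_2$, of equal size and as large as possible. For each $a\ge1$ with $E_a$ nonempty, write $M=M_a$, $\lambda=\lambda_a$ and
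\begin{equation}\label{tuning}
K=\frac{16C_1k^2}{\lambda^2},\qquad w=\frac{9C_3\lambda L}{T},\qquad h=\frac{C_5L^3k}{T}\sqrt{\frac\kappa\lambda},\qquad\Delta=\frac{2Ksw}{h}.
\end{equation}
Start with $P_a=\varnothing$ and the set of active columns $\cC=\{1,\ldots,J\}$. In each round do the following.
\begin{itemize}
\item[2.1] For each row $i$ and each pair of folds $(U,U')$ of the round, compute
\begin{equation}\label{energy}
\sum_{j\in\cC:\,(i,j)\in M}(S_U-\Sigma^0)_{ij}(S_{U'}-\Sigma^0)_{ij}.
\end{equation}
\textit{Flag} row $i$ for this round if more than half of these values exceed $2h$.
\item[2.2] For each column $j\in\cC$ that has at most $\Delta$ elements of $M$ in flagged rows, add these elements to $P_a$ and remove $j$ from $\cC$.
\end{itemize}

\subsection{Estimate}
\begin{itemize}
\item[3] Let $P=\bigcup_a(P_a\cup P_a^\top)$. Let $\tilde\Sigma$ equal $S_{U_3}$ on $P$ and $\Sigma^0$ elsewhere. If $\|\tilde\Sigma\|>4$, replace it by zero.
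\end{itemize}

\section{Application to Triangle-Free Dependence}\label{appl}
Take $m=2$ and $\chi\ge\sqrt D$. This class contains, for instance, series whose dependency graph is given by a sum-free set of lags and meets the bounds $D$, $\chi$ and $b$. Table \ref{tab} lists the factors by which dependence multiplies the i.i.d.\ squared error. Up to logarithms, dependence is free in the operator norm once $s\ge D^{3/4}$ and in the Frobenius norm once $s\ge D$, however large the cover number is.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline\hline
 & Frobenius norm & Operator norm\\
\hline
Bound \eqref{song} & $\chi$ & $\chi$\\
Best deterministic threshold & $1+\sqrt{D/s}$ & at least $\sqrt D$\\
Minimax & $1+\sqrt{D/s}$ & $1+\sqrt D/s^{2/3}$\\
\hline\hline
\end{tabular}
\caption{Cost of dependence for $m=2$ and $\chi\ge\sqrt D$ under Assumption \ref{ass}, up to logarithmic factors. The lower bounds are attained on triangle-free graphs.}\label{tab}
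\end{table}

In the other direction, $\lambda_O=\chi$ whenever $\chi\le\sqrt{mD}/s$. In that range the operator norm bound in \eqref{song} can be improved by logarithmic factors at most, even for triangle-free graphs.

\section{Concluding Remarks}\label{disc}
\textit{The Role of the Joint Law}

The terms $\lambda_F$ and $\lambda_O$ come from series that are Gaussian at each time but not jointly. For a jointly Gaussian series, Bessel's inequality gives $\sum_{u\in I}\Cov(X_{ti},X_{uj})^2\le4$ for every edgeless $I$. Wick's formula and a cover of $N[t]$ then give $v_{ij}(U)\le8m$, so there are no noisy entries. In our examples the serial correlation of one group of variables is driven by the values of another group.

\medskip
\noindent\textit{What Remains Open}

Theorem \ref{op} leaves a logarithmic gap in its second term. We have not optimized the sample size condition A1. We also do not treat approximate sparsity $q>0$, adaptation to the parameters, the rate for each individual graph, or lower bounds within strictly stationary series.

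\section{Appendix}
Write $W_t=X_tX_t^\top-\Sigma$. The constant $C_0$ is chosen after all others. Under Assumption \ref{ass}, $T$ is therefore large and $D\le T^{1/18}$.

\pf{Proof of Lemma \ref{budget}}
The observations indexed by an edgeless set are independent. For an optimal fractional cover of $A$ we have $\sum_I\omega_I|I|=|A|$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{cover}
\sum_I\omega_I\sqrt{|I|}\le\sqrt{\mathcal X^*(A)|A|}.
\end{equation}

(a) The variables $f_t=\langle B,W_t\rangle$ have variance at most $2\|\Sigma\|^2\|B\|_F^2\le8\|B\|_F^2$. By \eqref{cover}, $\|\sum_{t\in A}f_t\|_2^2\le8\mathcal X^*(A)|A|\,\|B\|_F^2$. Taking $A=U$ gives the bound with $\chi$. The bound with $k$ follows from $\E(\sum_{t\in U}f_t)^2=\sum_{t\in U}\E(f_t\sum_{u\in N[t]\cap U}f_u)$, the Cauchy--Schwarz inequality, and the choice $A=N[t]\cap U$.

(b) Restrict all vectors to $V$. Since $\E W_u=0$,
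\[
\sum_{(i,j)\in F}v_{ij}(U)=\frac1{|U|}\sum_{t\in U}\E\Big\{X_t^\top\Big(F\circ\sum_{u\in N[t]\cap U}W_u\Big)X_t\Big\}.
\]
By \eqref{cover} applied to $N[t]\cap U$, it suffices to prove the following. If $I$ is edgeless, $|I|=d$ and $Q=F\circ\sum_{u\in I}W_u$, then
\begin{equation}\label{claim}
\E|x^\top Qx|\le Cn\sqrt{K(d+K)}
\end{equation}
for every $x\sim\N(0,\Sigma)$, however $x$ and $Q$ are coupled.

For $y,z\in\{0,\pm1\}^V$ let $e(y,z)=(nK)^{-1}\sum_{(i,j)\in F}y_i^2z_j^2$. On matrices supported on $F$ define the norm
\[
[Q]=\max_{e(y,z)>0}|y^\top Qz|\big/e(y,z)^{1/4}.
\]
Let $X_u'$ be independent copies of the $X_u$, $u\in I$. The vectors $\xi_u=(X_u+X_u')/\sqrt2$ and $\xi'_u=(X_u-X_u')/\sqrt2$ are independent $\N(0,\Sigma)$, and $X_uX_u^\top-X_u'X_u'^\top=\xi_u\xi_u'^\top+\xi'_u\xi_u^\top$. Jensen's inequality gives $\E[Q]^2\le4\E[Q']^2$, where $Q'=F\circ\sum_u\xi_u\xi_u'^\top$.

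Let $H_i$ be the matrix with entries $\xi'_{uj}$, for $u\in I$ and $(i,j)\in F$. It has $d$ independent Gaussian rows with covariance of norm at most $2$, and at most $K$ columns. Hence $\E\|H_i\|^4\le C(d+K)^2$. Given $\xi'$, the variable $y^\top Q'z$ is centered Gaussian with variance at most
\[
2\sum_{(i,j)\in F}y_i^2z_j^2\|H_i\|^2\le2K\,e(y,z)^{1/2}\Big(n\sum_i\|H_i\|^4\Big)^{1/2}.
\]
There are at most $9^n$ pairs $(y,z)$. The Gaussian maximal inequality therefore gives
\[
\E[Q']^2\le CnK\,\E\Big(n\sum_i\|H_i\|^4\Big)^{1/2}\le Cn^2K(d+K).
\]
Finally write $x=\int_0^\infty x^a\,da$, where $x_i^a=\operatorname{sign}(x_i)\one(|x_i|>a)$. We have $\E e(x^a,x^{a'})\le2\exp\{-\max(a,a')^2/4\}$. Thus
\[
\E|x^\top Qx|\le(\E[Q]^2)^{1/2}\int_0^\infty\!\!\int_0^\infty\{\E e(x^a,x^{a'})\}^{1/4}\,da\,da'\le C(\E[Q]^2)^{1/2},
\]
which proves \eqref{claim}.

(c) Part (b) passes to convex combinations. Suppose the restriction of the given set to some $V\times V$ has at least $K\ge1$ elements in every row. Keeping exactly $K$ in each row and applying (b) gives $\lambda\le C(m+k/\sqrt K)$. If $C_1$ is large, this forces $K\le C_1k^2/\lambda^2$. So every restriction has a row with at most $C_1k^2/\lambda^2$ elements, and the greedy rule of Step 1.3 produces $M$.\done

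\pf{Moment bounds}
We use Theorem A.1 of Chen, Gittens and Tropp (2012), after symmetrization. For independent centered symmetric $p\times p$ matrices $Y_l$ and $r\ge2$, with $\bar r=r+\log p$,
\begin{equation}\label{ros}
\Big(\E\Big\|\sum_lY_l\Big\|^r\Big)^{1/r}\le C\sqrt{\bar r}\,\Big\|\sum_l\E Y_l^2\Big\|^{1/2}+C\bar r\Big(\E\max_l\|Y_l\|^r\Big)^{1/r}.
\end{equation}
Since $T\le J$, the variable $\max_{t,i,j}|W_{t,ij}|$ has $L^r$ norm at most $CL$ for $r\le40L$. Let $U$ be a union of blocks of one parity with $|U|\ge T/24$. Apply \eqref{ros} with $p=1$ to the block sums of $W_{t,ij}$. Its last term is at most $CrbL\le C\sqrt{r|U|}$ by A1, so
\begin{equation}\label{entry}
\|S_{U,ij}-\sigma_{ij}\|_r\le C\sqrt{r\{v_{ij}(U)+1\}/T},\qquad2\le r\le20L.
\end{equation}
Next let $P$ be a fixed symmetric set with at most $\bar\Delta\le Cs^2$ elements per row, and let $Y$ be a block sum of the $W_t$. For a unit vector $x$, Lemma \ref{budget}(a) gives
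\[
x^\top\E(P\circ Y)^2x=\sum_j\E\Big(\sum_ix_iP_{ij}Y_{ij}\Big)^2\le8\kappa b\bar\Delta .
\]
With $p=J$ and $r=2$, the last term of \eqref{ros} is at most $CL^2b\bar\Delta\le C\sqrt{\kappa\bar\Delta LT}$ by A1. Hence
\begin{equation}\label{mask}
\E\|P\circ(S_U-\Sigma)\|^2\le C\kappa\bar\Delta L/T.
\end{equation}

\pf{Proof of the upper bound in Theorem \ref{frob}}
Let $v$ be the average of $v(U)$ over the two sets $U$ formed by the odd and by the even blocks. In this proof let $\lambda_a=2^aC_1m$, $E_0=\{v_{ij}\le\lambda_0\}$ and $E_a=\{\lambda_{a-1}<v_{ij}\le\lambda_a\}$. By Lemma \ref{budget}, only classes with $\lambda_a\le C\chi$ occur, and $|E_a|\le CJk^2/\lambda_a^2$ for $a\ge1$.

Put $\varepsilon=\hat\Sigma-\Sigma$. On $E_a$, \eqref{entry} gives $\|\varepsilon_{ij}\|_r\le C\sqrt{r\lambda_a/T}$ for $2\le r\le20L$. The Markov and Cauchy--Schwarz inequalities then give
\[
\E\varepsilon_{ij}^2\one(|\varepsilon_{ij}|\ge\tau)\le C\frac{\lambda_a}{T}\big\{J^{-10}+\exp(-cT\tau^2/\lambda_a)\big\}.
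\]
The left side is the risk at an entry with $\sigma_{ij}=0$. If $C_2$ is large, the exponential is at most $J^{-10}$ for $a=0$. For $a\ge1$, note that $x\mapsto x\log\{1+k/(x\sqrt s)\}$ is increasing and concave and vanishes at $0$. Its value at $\lambda_a$ is thus at most $C\lambda_F$, and the exponential is at most
\[
\{1+k/(\lambda_a\sqrt s)\}^{-2}\le\min(1,s\lambda_a^2/k^2).
\]
At each of the at most $Js$ nonzero entries, the loss is at most $2\tau^2+2\varepsilon_{ij}^2$. Adding both kinds of entries,
\[
J^{-1}\E\|\thr_\tau(\hat\Sigma)-\Sigma\|_F^2\le Cs\tau^2+\frac CT\sum_{a\ge1:\ \lambda_a\le C\chi}\min\Big(s\lambda_a,\frac{k^2}{\lambda_a}\Big).
\]
The sum is at most $Cs\min(\chi,k/\sqrt s)\le Cs\lambda_F$.\done

\pf{Proof of the upper bound in Theorem \ref{op}}
The replacement in Step 3 never increases the error, and it bounds the error by $6$. We may therefore ignore events of probability $O(J^{-10})$.

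\textit{The pilot.} Let $v=v(U_1\cup U_2\cup U_3)$. By independence, $v$ is the average of $v(B)$ over these $3n$ blocks. The difference $v_{ij}(U_0)-v_{ij}$ is an average of $3n$ terms with independent random signs and size at most $8\kappa$. By Hoeffding's inequality and A1, it exceeds $1/2$ in absolute value with probability at most $J^{-20}$.

Given the coins, put $\zeta_B=S_{B,ij}-\sigma_{ij}$. By \eqref{ros} with $r=20L$, the pilot averages of $\zeta_B$ and of $\zeta_B^2-\E\zeta_B^2$ have $L^r$ norm at most $C(\sqrt{L/n}+L^3/n)$. By A1, both are at most $1/(4b)$ in absolute value, except with probability $2J^{-20}$. We may thus condition on the coins and the pilot, and assume that
\[
v_{ij}\le\hat v_{ij}\le v_{ij}+2\qquad\text{for all }i,j.
\]

\textit{Screening.} Since $v(U_1)\le3v$, by \eqref{entry} we may also condition on the data in $U_1$ and assume $|S_{U_1,ij}-\sigma_{ij}|\le\tau_{ij}$ for all $i,j$. The residual $\Psi=\Sigma-\Sigma^0$ is then symmetric, vanishes wherever $\Sigma$ does, and satisfies $|\Psi_{ij}|\le3\tau_{ij}$. Bounding the operator norm by the largest absolute row sum,
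\begin{equation}\label{low}
\|E_0\circ\Psi\|^2\le Cs^2(m+\lambda_O)L/T.
\end{equation}
If $\lambda_O=\kappa$, then $\hat v_{ij}\le8\kappa+2\le\lambda_0$ for all $i,j$, and the proof is complete. Otherwise $\kappa k^2=s^2\lambda_O^3$.

Fix $a\ge1$ with $E_a$ nonempty and use the notation \eqref{tuning}. Then $\lambda\le C\kappa$. On $E_a$ we have $\Psi_{ij}^2\le w$ and $C_1m\le\lambda/4<v_{ij}\le\lambda$. By the proof of Lemma \ref{budget}(c), $M$ has at most $K$ elements in each row. From $\lambda\ge2^a\lambda_O$ and $\kappa k^2=s^2\lambda_O^3$ we get
\begin{equation}\label{sizes}
\kappa(K+\Delta)\le C2^{-a/2}s^2\lambda_O,\qquad sh\le C2^{-a/2}s^2\lambda_OL^3/T.
\end{equation}

\textit{The flags.} Condition on the earlier rounds, which determine $\cC$, and put
\[
e_i=\sum_{j\in\cC:\,(i,j)\in M}\Psi_{ij}^2 .
\]
A fold $U$ has $|U|\ge cT/L^2$, and $v(U)\le CL^2v$ because the $v(B)$ are nonnegative. Consider the entries of $S_U$ that appear in \eqref{energy}. Their covariance matrix has norm at most $\alpha=C\kappa L^2/T$, by Lemma \ref{budget}(a), and trace at most $\beta=CK\lambda L^4/T$. Hence \eqref{energy} has mean $e_i$ and variance at most $2\alpha e_i+\alpha\beta$.

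For large $C_5$ we have $h\ge100\max(\alpha,\sqrt{\alpha\beta})$. If $e_i\le h$ or $e_i\ge4h$, Chebyshev's inequality shows that \eqref{energy} falls on the wrong side of $2h$ with probability below $0.03$. At least half of the $\lceil20L\rceil$ independent values do so with probability at most $0.12^{10L}\le J^{-20}$. We may therefore assume, for all rows, rounds and classes, that flagged rows have $e_i>h$ and the other rows have $e_i<4h$.

\textit{Peeling ends.} Each column of $\Psi$ has at most $s$ nonzero entries, so $\sum_ie_i\le|\cC|sw$. At most $|\cC|sw/h$ rows are flagged, and they contain at most $|\cC|\Delta/2$ elements of $M$. So at most half of the active columns survive a round, and none survives the last.

\textit{The missed signal.} Suppose row $i$ meets $M\setminus P_a$. Then it is unflagged in some round; consider the first such round. All its elements in columns removed earlier belong to $P_a$, so its elements outside $P_a$ lie in the current $\cC$. Therefore every row of $\Psi'=(M\setminus P_a)\circ\Psi$ has squared length at most $4h$. For any vector $x$,
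\[
\|\Psi'x\|^2\le4h\sum_i\sum_{j:\,\Psi_{ij}\ne0}x_j^2\le4hs\|x\|^2 .
\]
The same bound holds when the diagonal of $\Psi'$ is removed. Since $M\cap M^\top$ lies on the diagonal, $\|(E_a\setminus P)\circ\Psi\|\le4\sqrt{sh}$. By \eqref{sizes}, the sum of these norms over $a\ge1$ is at most $Cs\sqrt{\lambda_OL^3/T}$.

\textit{The retained noise.} By construction, $P_a$ has at most $K$ elements per row and $\Delta$ per column. By \eqref{sizes}, $P$ has at most $Cs^2\lambda_O/\kappa\le Cs^2$ elements per row. It is independent of the data in $U_3$, so \eqref{mask} gives $\E\|P\circ(S_{U_3}-\Sigma)\|^2\le Cs^2\lambda_OL/T$. Before the replacement in Step 3,
\[
\tilde\Sigma-\Sigma=P\circ(S_{U_3}-\Sigma)-E_0\circ\Psi-\sum_{a\ge1}(E_a\setminus P)\circ\Psi .
\]
The last two bounds and \eqref{low} finish the proof.\done

\addvspace{3ex}
The lower bounds rest on two constructions.

\begin{lemma}\label{graph}
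For every real $x\ge1$ and integer $q\ge2$ there is a triangle-free, $q$-colorable graph with degrees at most $x$ and with $n\le Cx^{3/2}$ vertices, and a matrix $R$ with unit diagonal that vanishes on distinct nonadjacent pairs, such that
\[
R\succeq(\gamma/n)\one\one^\top,\qquad\gamma=c\min(q,\sqrt x).
\]
Such a matrix also exists for a disjoint union of copies, with the same $\gamma$ and with $n$ the total number of vertices.
\end{lemma}

\noindent\textbf{Proof.}
For every $j\ge2$ not divisible by $3$, Alon (1994) constructs a triangle-free $d$-regular graph on $2^{3j}$ vertices, with $d=2^{j-1}(2^{j-1}-1)$ and least eigenvalue at least $-C\sqrt d$. Using a single edge when $x$ is small, we can choose $cx\le d\le x$. The adjacency matrix $A$ satisfies $A+C\sqrt d\,I\succeq(d/n)\one\one^\top$.

As in Lov\'asz (1966), color the vertices with $q$ colors so that the number of monochromatic edges is least. Each vertex has at most $d/q$ neighbors of its own color, so these edges have an adjacency matrix of norm at most $d/q$. Delete them, and let $A'$ be the adjacency matrix of what remains. Then $A'+(C\sqrt d+d/q)I\succeq(d/n)\one\one^\top$, and $R=I+A'/(C\sqrt d+d/q)$ has the required properties. For a disjoint union, take the direct sum and use the Cauchy--Schwarz inequality.\done

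\begin{lemma}[A Gaussian matrix model inside $\mathcal P$]\label{sim}
Let Assumption \ref{ass} hold and let $1\le K\le D/(2m)$ be an integer. There are a graph $G$ satisfying the conditions of Section \ref{model} and numbers $\eta,\rho>0$, with
\[
\rho^2\asymp\frac{\kappa}{KT\log T},\qquad\text{and}\qquad\eta^2\asymp\frac{\min(\chi,k/\sqrt K)}{T}\quad\text{if }K\ge\log T,
\]
that have the following property. For every $n$ and every $\Theta\in\mathbb R^{n\times K}$ with $\|\Theta\|\le1/2$, there is a series in $\mathbb R^{K+n}$ with dependency graph $G$ and
\[
X_t\sim\N\left(0,\begin{pmatrix}I&\Theta^\top\\ \Theta&I\end{pmatrix}\right).
\]
Up to total variation distance $4T^{-2}+\sqrt{2T}\,\|\Theta\Theta^\top\|_F$, this series can be generated, without knowledge of $\Theta$, from
\begin{equation}\label{gauss}
\Theta+\eta Z+\rho\,g\one^\top,
\end{equation}
where $Z\in\mathbb R^{n\times K}$ and $g\in\mathbb R^n$ have independent standard normal entries.
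\end{lemma}

\noindent\textbf{Proof.}
\textit{The graph.} Let $m'=\lfloor m/2\rfloor$, $q=\lfloor\chi/m'\rfloor\ge2$ and $d=D/m'\ge4K$. Take $H_1$ and $H_2$ from Lemma \ref{graph} with $x=d/(4K)$ and $x=d/4$, and call the resulting constants $\gamma_1,\gamma_2$. Define a graph on the triples $(u,a,y)\in H_1\times\{1,\ldots,K\}\times H_2$ with two layers of edges:
\begin{itemize}
\item layer 1 joins $(u,a,y)$ to $(u',a',y)$ whenever $uu'$ is an edge of $H_1$;
\item layer 2 joins $(u,a,y)$ to $(u,a,y')$ whenever $yy'$ is an edge of $H_2$.
\end{itemize}
This is a Cartesian product of two triangle-free $q$-colorable graphs, so it is triangle-free and $q$-colorable. It has at most $Cd^3$ vertices, and its closed neighborhoods have size at most $d$.

Let $\Gamma$ be a disjoint union of copies, with $T_0$ vertices in all and $T\le m'T_0\le2T$. We define a series indexed by $\Gamma$, list it copy by copy, repeat each observation $m'$ times, and keep the first $T$ terms. In the resulting graph $G$ each vertex of $\Gamma$ becomes a clique. So $G$ has cover number at most $qm'\le\chi$, local cover number at most $2m'\le m$, neighborhoods of size at most $D$, and lags at most $Cm'd^3\le b$.

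\textit{The series.} Let $Y_t$, $t\in\Gamma$, be i.i.d.\ $\N(0,I_K)$. For each layer we divide $\Gamma$ into cells of size $r$, and attach to each cell $e$ an $r\times r$ standard Gaussian matrix $V_e$ whose rows are indexed by the cell.
\begin{itemize}
\item In layer 1, $r=K$. A cell consists of the triples of one copy with given $u$ and $y$, and the rows of $V_e$ are the $Y_t^\top$.
\item In layer 2, $r=1$. A cell is a single vertex $t$, and $V_e=\one^\top Y_t/\sqrt K$.
\end{itemize}
In layer $l$ the cells form a disjoint union of copies of $H_l$. Let $R$ be its matrix from Lemma \ref{graph}. Put $\ell=20\max(r,\log T)$, call a cell \textit{good} if $\|V_e\|^2\le\ell$, and let $\bar V_e=\ell^{-1/2}V_e\one(e\text{ is good})$.

Independently of $Y$, and independently for each layer $l$ and each $i\le n$, take centered jointly Gaussian vectors $\xi_e\in\mathbb R^r$ with $\Cov(\xi_e,\xi_{e'})=R_{ee'}I_r$. Take also independent $\zeta_e\sim\N(0,I_r)$, and set
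\[
(\varepsilon^{(l)}_{ti})_{t\in e}=\bar V_e\xi_e+(I-\bar V_e\bar V_e^\top)^{1/2}\zeta_e .
\]
Finally let $\varepsilon_t^{(3)}$ be i.i.d.\ $\N(0,\frac12I-\Theta\Theta^\top)$, independent of everything else, and define
\[
X_t=\big(Y_t,\ \Theta Y_t+\tfrac12\varepsilon_t^{(1)}+\tfrac12\varepsilon_t^{(2)}+\varepsilon_t^{(3)}\big).
\]

\textit{Marginals and independence.} Given $Y$, all the $\varepsilon$'s are jointly Gaussian. For fixed $l\le2$ and $i$, their covariance matrix is $I$ within a cell and $R_{ee'}\bar V_e\bar V_{e'}^\top$ between two cells. In particular $\varepsilon_t^{(1)}$ and $\varepsilon_t^{(2)}$ are $\N(0,I_n)$ given $Y$, so $X_t$ has the stated law.

Let $A,B\subseteq\Gamma$ be disjoint with no edge between them. Given $Y$, the families $X_A$ and $X_B$ are uncorrelated, hence independent. Let $A^*$ be the union of $A$ and the layer 1 cells that contain an endpoint of a layer 1 edge inside $A$. The conditional law of $X_A$ depends only on $(Y_t)_{t\in A^*}$. Each added cell meets $A$, and all its vertices have a neighbor in $A$, so it does not meet $B$. The same holds for $B^*$ with the roles exchanged. Thus $A^*\cap B^*=\varnothing$. Since the $Y_t$ are independent, so are $X_A$ and $X_B$.

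\textit{Simulation.} In layer $l$ there are $T_0/r$ cells and $R\succeq(\gamma_lr/T_0)\one\one^\top$. So we can write $\xi_e=\sqrt{\gamma_lr/T_0}\,z+\xi'_e$, where $z\sim\N(0,I_r)$ is common to all cells and independent of the $\xi'_e$. Take $z$ as row $i$ of $Z$ in layer 1, and as $g_i$ in layer 2. When all cells are good, the second part of $X_t$ equals
\begin{equation}\label{rep}
(\Theta+\eta Z+\rho\,g\one^\top)Y_t+\varepsilon'_t+\varepsilon_t^{(3)},
\end{equation}
where $\varepsilon'$ is a function of $Y,\xi',\zeta$ that does not involve $\Theta$, and
\[
\eta^2=\frac{\gamma_1K}{80T_0\max(K,\log T)},\qquad\rho^2=\frac{\gamma_2}{80T_0K\log T}.
\]
These have the stated orders, because $T_0\asymp T/m$, $m\gamma_1\asymp\min(\chi,k/\sqrt K)$ and $m\gamma_2\asymp\kappa$.

Given the matrix \eqref{gauss}, generate the series by \eqref{rep}, drawing $\varepsilon_t^{(3)}$ from $\N(0,\frac12I)$. Two errors are made. First, some cell may be bad. Since $\P(\|V_e\|>2\sqrt r+\sqrt{6\log T})\le T^{-3}$ and there are at most $4T$ cells, this has probability at most $4T^{-2}$. Second, the law of $\varepsilon^{(3)}$ is changed. As $-x-\log(1-x)\le x^2$ on $[0,1/2]$, the Kullback--Leibler divergence is at most $2T_0\|\Theta\Theta^\top\|_F^2$. Pinsker's inequality completes the proof.\done

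\pf{Two reductions}
\textit{The local term.} Let $N=\lceil T/m\rceil$, so that $J\ge N^2$ and $s\le N^{1/2}L^{-3/2}$. In this range Cai and Zhou (2012, proof of Theorem 2) give a family of covariance matrices with $\|\Sigma\|\le2$ and at most $s$ nonzero entries per row, over which the squared operator norm risk from $N$ i.i.d.\ Gaussian observations is at least $cs^2L/N$. The normalized Frobenius risk over this family is at least $csL/N$. (Use their Lemmas 3 and 6 with the Frobenius metric: each row that is present in one matrix and absent in the other adds at least $csL/N$ to the squared distance.) Repeating each observation $m$ times gives a law in $\mathcal P$. Hence
\begin{equation}\label{iid}
\mathcal R_F\ge csmL/T,\qquad\mathcal R_O\ge cs^2mL/T.
\end{equation}

\textit{Passing to the Gaussian matrix model.} Suppose $s\le K\le D/(2m)$, and put $p=s/(4K)$, so that $T^{-1/18}\le p\le1/4$. Let $\Pi$ be a prior on $K\times K$ matrices $\Theta$ that is a mixture of product laws. Suppose that in each of these laws every entry is nonzero with probability at most $p$ and has absolute value at most $2\eta\sqrt{\log T}$.

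Then $\|\Theta\|_F^2\le CD^3\log T/T$. So Lemma \ref{sim} applies with $n=K$, and its error is at most $T^{-1/4}$. The probability that some row or column has $s$ or more nonzero entries is at most $2K(e/4)^s\le T^{-1/4}$, by A2. Let $\Pi'$ be $\Pi$ conditioned on the complement of this event. For $\Theta\sim\Pi'$, the series belongs to $\mathcal P$ after padding with independent standard normal variables. The joint law of $\Theta$ and the data is within $2T^{-1/4}$, in total variation, of the law obtained by drawing $\Theta\sim\Pi$ and simulating the data from \eqref{gauss}.

\pf{Proof of the lower bound in Theorem \ref{frob}}
If $\chi<2m$ or $D<2ms$, then $\lambda_F\le2mL$ and \eqref{iid} suffices. Otherwise $K=\max(s,\lceil k^2/\chi^2\rceil)$ lies between $s$ and $D/(2m)$. Put $u=\sqrt{\log(1/p)}$. Under $\Pi$, let the entries be i.i.d., equal to $\eta u$ with probability $p$ and to $0$ otherwise.

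In \eqref{gauss}, even if $g$ is revealed, any decision on whether a given entry is zero errs with probability at least
\[
\int\min\{(1-p)\phi(y),\,p\,\phi(y-u)\}\,dy\ge p/2 ,
\]
where $\phi$ is the standard normal density. Indeed, for $y\le u$ we have $p\,\phi(y-u)/\phi(y)\le\sqrt p\le1-p$. For the actual series with $\Theta\sim\Pi'$, the error probability is at least $p/2-2T^{-1/4}\ge p/4$. Every estimator of the entry therefore has Bayes risk at least $p\eta^2u^2/16$.

Now place $\lfloor J/(2K)\rfloor$ independent copies of this construction side by side, each with its own $\Theta\sim\Pi'$, and pad the remaining variables. The resulting law is in $\mathcal P$. For any one copy, the others supply only independent randomization. Hence
\[
\mathcal R_F\ge cKp\,\eta^2u^2\ge\frac{cs}{T}\min\Big(\chi,\frac k{\sqrt K}\Big)\log\frac{4K}{s}.
\]
If $k^2/\chi^2\le s$, the minimum is $k/\sqrt s\ge\lambda_F$. Otherwise it is at least $\chi/2$, and the logarithm is at least $\log\{1+k/(\chi\sqrt s)\}$. In both cases $\mathcal R_F\ge cs\lambda_F/T$, which we combine with \eqref{iid}.\done

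\pf{Proof of the lower bound in Theorem \ref{op}}
By \eqref{iid}, it suffices to prove $\mathcal R_O\ge cs^2\lambda_O/(T\log^2T)$ when $\lambda_O\ge2m$. Note that $\lambda_O\le\min(\chi,ks^{-2/3})\le C\lambda_F$. If $s\le C_6\log^2T$, the claim follows from $\mathcal R_O\ge\mathcal R_F\ge cs\lambda_F/T$. Assume from now on that $s>C_6\log^2T$, with $C_6$ large.

Take $K=\lceil k^2/\lambda_O^2\rceil$, which lies between $s$ and $D/(2m)$. Then $\eta^2\asymp\lambda_O/T$. In this proof let $N=\lceil\log T\rceil$ and $\mu=p/N$. Since $s^2\lambda_O^3\le\kappa k^2$,
\begin{equation}\label{shift}
\Big(\frac{\mu\eta}{\rho}\Big)^2\le\frac{Cs^2\lambda_O}{K\kappa\log T}\le\frac{C}{\log T}.
\end{equation}

\textit{Two priors for an entry.} Bernstein's inequality gives $|f'|\le2N\sup_{[-1,1]}|f|$ on $[-1/2,1/2]$ for polynomials $f$ of degree at most $N$. On these polynomials the functional $f\mapsto f(\mu)-f(0)$ therefore has norm at most $2p$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\nu_+-\nu_-$ on $[-1,1]$ of total variation at most $2p$. Taking $f=1$ shows that $\nu_+$ and $\nu_-$ have a common mass $p'\le p$. The probability measures
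\[
\pi_0=\frac{\delta_0+\nu_+}{1+p'},\qquad\tilde\pi=\frac{\delta_\mu+\nu_-}{1+p'}
\]
have the same first $N$ moments. Let $\pi_1$ be $\tilde\pi$ translated by $-\mu$. Both $\pi_0$ and $\pi_1$ are supported in $[-2,2]$ and put mass at least $1-p$ at zero. Their means differ by $\mu$.

Define $\Pi$ as follows. Each row $i$ has an independent uniform label $\omega_i\in\{0,1\}$. Given the labels, the entries are independent and $\Theta_{ij}/\eta\sim\pi_{\omega_i}$.

\textit{The labels are hidden.} Expand the densities of $\pi_0*\N(0,1)$ and $\tilde\pi*\N(0,1)$, relative to $\phi$, in Hermite polynomials. The $j$th moments of $\pi_0$ and $\tilde\pi$ agree for $j\le N$ and differ by at most $2$ otherwise. So the total variation distance between the two mixtures is at most $\frac12(\sum_{j>N}4/j!)^{1/2}\le(N!)^{-1/2}$. For $K$ independent entries it is at most $K(N!)^{-1/2}$.

Passing from $\tilde\pi$ to $\pi_1$ subtracts $\mu\eta$ from a whole row. In \eqref{gauss} this is the same as shifting $g_i$ by $\mu\eta/\rho$. The laws of a row of \eqref{gauss} under the two labels are therefore at distance at most
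\[
K(N!)^{-1/2}+\mu\eta/\rho\le0.1,
\]
by \eqref{shift} and $K\le T$. The rows are independent, so any guess of $\omega_i$ based on \eqref{gauss} errs with probability at least $0.45$.

\textit{The labels determine the row sums.} Given $\omega_i$, the sum $\sum_j\Theta_{ij}/\eta$ has variance at most $4Kp=s$. Its two possible means differ by $K\mu=s/(4N)$. By Chebyshev's inequality and $s>C_6\log^2T$, it lies within $s/(16N)$ of its mean with probability at least $0.95$.

Let $\tilde\Theta$ be the relevant block of any estimator, and guess $\omega_i$ by choosing the mean nearest to $\sum_j\tilde\Theta_{ij}/\eta$. For the actual series with $\Theta\sim\Pi'$, it follows that
\[
\P\Big\{\Big|\sum_j(\tilde\Theta_{ij}-\Theta_{ij})\Big|\ge\frac{\eta s}{16N}\Big\}\ge0.4-2T^{-1/4}\ge\frac13
\]
for each of the $K$ rows. Since $\|\tilde\Theta-\Theta\|^2\ge K^{-1}\|(\tilde\Theta-\Theta)\one\|^2$, we obtain $\mathcal R_O\ge c\eta^2s^2/N^2$, as required.\done

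\pf{Proof of Theorem \ref{nothr}}
If $\kappa\le C_7m\log^2T$, the claim follows from \eqref{iid}. Otherwise $D\ge2m$, and Lemma \ref{sim} applies with $K=1$. It gives $\rho^2\asymp\kappa/(T\log T)$.

Suppose $\tau\le\rho$. Use the series of Lemma \ref{sim} with $n=J-1$ and $\Theta=0$, so that $\Sigma=I$. In the representation \eqref{rep}, entry $(1,i+1)$ of $\hat\Sigma$ is $\rho g_iT^{-1}\sum_tY_t^2$ plus a term that does not involve $g_i$. The average of the $Y_t^2$ is at least $1/2$ with probability at least $1/2$. So this entry has absolute value at least $\rho$ with probability at least $\frac12\P(|g_i|\ge2)-4T^{-2}\ge0.01$, and it then survives thresholding. The first row alone gives risk at least $0.01(J-1)\rho^2\ge cs^2\rho^2$.

Suppose $\tau>\rho$. Take i.i.d.\ Gaussian observations with unit variances, covariance $\rho/2$ between any two of the first $s$ variables, and all other covariances zero. By A1 this law is in $\mathcal P$. For large $C_7$, $T\rho^2$ is a large multiple of $\log T$. By Bernstein's inequality, with probability at least $1/2$ all sample covariances among the first $s$ variables are within $\rho/2$ of their means. The off-diagonal ones are then all set to zero. The error contains a square submatrix of order $\lfloor s/2\rfloor$ with all entries equal to $-\rho/2$, so the risk is again at least $cs^2\rho^2$.\done

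\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Alon, N. (1994). Explicit Ramsey graphs and orthonormal labelings. \textit{Electron. J. Combin.}, 1:R12.
\item Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. \textit{Ann. Statist.}, 36:2577--2604.
\item Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \textit{Ann. Statist.}, 38:100--145.
\item Cai, T. T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. \textit{J. Amer. Statist. Assoc.}, 106:672--684.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \textit{Ann. Statist.}, 39:1012--1041.
\item Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. \textit{Ann. Statist.}, 40:2389--2420.
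\item Chen, R. Y., Gittens, A. and Tropp, J. A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. \textit{Inf. Inference}, 1:2--20.
\item Chen, X., Xu, M. and Wu, W. B. (2013). Covariance and precision matrix estimation for high-dimensional time series. \textit{Ann. Statist.}, 41:2994--3021.
\item Janson, S. (2004). Large deviations for sums of partly dependent random variables. \textit{Random Structures Algorithms}, 24:234--248.
\item Konyagin, S. V. (1981). Systems of vectors in Euclidean space and an extremal problem for polynomials. \textit{Mat. Zametki}, 29:63--74.
\item Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \textit{Probab. Theory Related Fields}, 113:221--253.
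\item Levina, E. and Vershynin, R. (2012). Partial estimation of covariance matrices. \textit{Probab. Theory Related Fields}, 153:405--419.
\item Lov\'asz, L. (1966). On decomposition of graphs. \textit{Studia Sci. Math. Hungar.}, 1:237--238.
\item Lov\'asz, L. (1979). On the Shannon capacity of a graph. \textit{IEEE Trans. Inform. Theory}, 25:1--7.
\item Shu, H. and Nan, B. (2019). Estimation of large covariance and precision matrices from temporally dependent observations. \textit{Ann. Statist.}, 47:1321--1350.
\item Song, S. (2011). Dynamic large spatial covariance matrix estimation in application to semiparametric model construction via variable clustering: the SCE approach. arXiv:1106.3921.
\item Zhang, W. and Gao, Z. (2026). Adaptive long-run variance thresholding for sparse covariance estimation in high-dimensional time series. arXiv:2605.14491.
\end{list}
\end{document}
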